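\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\popt}{\pi_{opt}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Recommending Paths: Why Follow? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A navigation platform learns about a road by sending drivers along it, so its socially optimal advice is sometimes bad for the driver who receives it. Li, Courcoubetis and Duan studied this conflict for two paths, one with a fixed cost and one governed by a hidden Markov chain. They proved that if the platform reveals only its recommendation, then following it is a correlated equilibrium and the social optimum is attained. Their proof treats the two recommendations separately, and needs the Bellman equation and the concavity of the value function for one of them.

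We derive the whole theorem from a single comparison: the optimal platform does at least as well as a platform that always recommends the same path. The proof is a three-line calculation, valid for all parameter values. A variant of it establishes incentive compatibility for any number of independent paths.
\end{abstract}

\section{Introduction}

Navigation applications obtain much of their traffic information from the drivers they advise. A road that nobody takes produces no reports, and the platform cannot tell whether it has improved. A platform that cares about future drivers will therefore sometimes recommend a road that currently looks worse than the alternative. Why would a selfish driver agree to take it?

Li, Courcoubetis and Duan \cite{LCD} answered this question for a network with a stochastic path P1 and a deterministic path P2. Their information restriction mechanism (IRM) withholds all past reports and announces only the socially optimal path. Their main result \cite[Theorem~9]{LCD} is that a user who knows the model and the platform's policy, and who regards the system as being in steady state, does best by following the announcement.

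The proof in \cite{LCD}, the only one we know, has two parts. For recommendation P1, it compares the optimal policy with always choosing P2. For recommendation P2, it shows that the value function is concave \cite[Proposition~2]{LCD}, uses concavity in the Bellman equation to compare the optimal and the myopic policies \cite[Proposition~7]{LCD}, and integrates the resulting inequality.

In this paper we remove the second part by making the first work for both recommendations. The apparent obstacle is that a platform which always chooses P1 collects different reports, so the steady state of the optimal platform is not its own. But such a platform never uses its reports. What it pays is determined by the road alone, and we are free to evaluate those payments with the beliefs of the \emph{optimal} platform.

Several ideas below come from earlier work. Starting the system in steady state, so that a discounted cost becomes a geometric series, is taken from the first part of the proof in \cite{LCD}. Kremer, Mansour and Perry \cite{KMP} observed, for two actions with fixed rewards, that an agent who is equally likely to hold any position in line has the same objective as the planner. Ramalingam, Bastani and Roth \cite{RBR} derive approximate incentive compatibility from swap regret bounds when arrival times are uncertain. They also note the familiar fact behind our comparison, that for two actions swap regret reduces to regret against constant actions. Our contribution is to apply this viewpoint to the discounted optimal policy of \cite{LCD}, where it gives exact incentive compatibility. It matters that routing does not alter road conditions: with congestion, the social optimum need not be incentive compatible \cite{MPOA,LD}. Our results are the following.

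\begin{itemize}
\item We prove the theorem of \cite{LCD} directly from the definition of optimality (Theorem~\ref{main}). We need no structural property of the value function or the policy, and no symmetry of the parameters.
\item We prove the same statement for any number of independent paths (Theorem~\ref{multi}). The case of one deterministic and two identically distributed stochastic paths is asserted without proof in \cite[Section~VII]{LCD}. We also give a version that does not presuppose a steady state (Proposition~\ref{arrival}).
\end{itemize}

Sections~\ref{model} and~\ref{optimal} recall the model and the optimal platform. Section~\ref{mechanism} contains the proof of the main theorem. Section~\ref{extension} gives the extensions, on which that proof does not depend, and Section~\ref{conclusion} closes the paper.

\section{System Model and Problem Formulation}\label{model}

The model is that of \cite{LCD}. We add only a notation for the cost of the path that was not taken.

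\subsection{Network Model}

At each time $t=1,2,\ldots$ a new user travels on a path $a_t\in\{1,2\}$, where $1$ and $2$ stand for P1 and P2. Let $Z_t(b)$ be the cost she would incur on path $b$.
\begin{itemize}
\item P1 has a hidden state $S_t\in\{H,L\}$, a Markov chain with self-transition probabilities $q_{HH}$ and $q_{LL}$. Given the states, the costs $Z_t(1)$ are independent, equal to $c>0$ with probability $p_{S_t}$ and to $0$ otherwise. We write $c_H=p_Hc$ and $c_L=p_Lc$.
\item P2 has the constant cost $Z_t(2)=c_M\in[0,c]$.
\end{itemize}
The user pays $Z_t(a_t)$ and reports it to the platform. Thus routing determines which costs are paid and observed, but has no effect on their values.

\subsection{Platform Information Model}

Let $\F_t$ be the platform's information when it chooses $a_t$: its initial belief, the earlier choices and reports, and any private randomness it uses. Its belief is $x_t=\Pr[S_t=H\mid\F_t]$. After the trip, Bayes' rule turns $x_t$ into a posterior $x_t'$, with $x_t'=x_t$ if P2 was taken, and
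\[
x_{t+1}=x_t'q_{HH}+(1-x_t')(1-q_{LL}).
\]
Put $C(x,1)=xc_H+(1-x)c_L$ and $C(x,2)=c_M$. By the definition of $x_t$,
\begin{equation}\label{belief}
E[Z_t(b)\mid\F_t]=C(x_t,b)\quad\text{for every path }b,
\end{equation}
whether or not $b$ is chosen. Since $a_t$ is $\F_t$-measurable, \eqref{belief} also holds with $a_t$ in place of $b$.

\section{The Optimal Platform}\label{optimal}

A policy $\sigma$ chooses each $a_t$ on the basis of $\F_t$. It is stationary if $a_t$ is a fixed Borel function of $x_t$. For a discount factor $\beta\in(0,1)$, its social cost from the initial belief $x_1=x$ is
\[
V(x,\sigma)=\sum_{t\ge1}\beta^{t-1}E_x[Z_t(a_t)].
\]
By \eqref{belief}, this is the objective of \cite{LCD}. The optimal platform uses a stationary policy $\popt$ that minimises it:\footnote{Such a policy exists, and the one computed in \cite{LCD} qualifies, for the standard reason. By contraction, the equation $U(x)=\min_a\{C(x,a)+\beta E[U(x_2)\mid x_1=x,a_1=a]\}$ has a bounded Borel solution. Under every policy, $U(x_t)\le E[Z_t(a_t)+\beta U(x_{t+1})\mid\F_t]$, with equality if $a_t$ attains the minimum. Taking expectations and summing with weights $\beta^{t-1}$ gives $U(x)\le V(x,\sigma)$, with equality for a minimising stationary policy. This serves only to show that the optimal platform is well defined.}
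\begin{equation}\label{opt}
V(x,\popt)\le V(x,\sigma)\quad\text{for all $x$ and $\sigma$.}
\end{equation}
Any such policy will do. Under it, the beliefs form a time-homogeneous Markov chain. We write $\X_a=\{x:\popt(x)=a\}$.

\section{Incentive Compatibility of the Information Restriction Mechanism}\label{mechanism}

\begin{definition}[IRM \cite{LCD}]
The user at time $t$ is told the path $\popt(x_t)$ and is given no other information about the past.
\end{definition}

As in \cite{LCD}, a user assumes that all others follow their recommendations and that the system is in steady state. Her prior for the platform's belief is therefore a stationary distribution $\mu$ of the belief chain under $\popt$, denoted $P^{\popt}$ in \cite{LCD}. On being told $a$, she conditions $\mu$ on $\X_a$ and compares the expected costs of the paths. Following the recommendations is thus a correlated equilibrium \cite{Aumann} exactly when
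\begin{equation}\label{IC}
\int_{\X_a}\big(C(x,a)-C(x,b)\big)\,\dif\mu(x)\le0\quad\text{for all }a\ne b.
\end{equation}

With two paths, a user who switches to $b$ when told $a$, and follows when told $b$, simply takes $b$ every time. The platform could have done that itself.

\begin{theorem}[{\cite[Theorem 9]{LCD}}]\label{main}
For every stationary distribution $\mu$, following the recommendations of IRM is a correlated equilibrium. This equilibrium attains the minimum social cost, so the price of anarchy in the sense of \cite{LCD} is $1$.
\end{theorem}

\begin{proof}
Let $\{a,b\}=\{1,2\}$. Draw $x_1$ from $\mu$ and run $\popt$, so that $a_t=\popt(x_t)$ and every $x_t$ has law $\mu$. On the same roads, the policy that always chooses $b$ pays $Z_t(b)$ at time $t$. By \eqref{opt} and then \eqref{belief},
\begin{align*}
0&\ge\sum_{t\ge1}\beta^{t-1}E\big[Z_t(a_t)-Z_t(b)\big]\\
 &=\sum_{t\ge1}\beta^{t-1}E\big[C(x_t,a_t)-C(x_t,b)\big]\\
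 &=\frac1{1-\beta}\int_{\X_a}\big(C(x,a)-C(x,b)\big)\,\dif\mu(x),
\end{align*}
where the last step uses $x_t\sim\mu$ and the fact that $a_t=b$ unless $x_t\in\X_a$. This is \eqref{IC}. When all users follow, they carry out $\popt$, so the social cost is minimal.
\end{proof}

\section{Extension to a Multi-path Model}\label{extension}

Now let there be $n$ parallel paths with costs in $[0,c]$. Each is either deterministic or stochastic as in Section~\ref{model}, with its own parameters. The belief $x_t$ has one coordinate for each stochastic path, and the paths are independent given $x_1$. A report concerns a single path, so the posterior remains a product and each coordinate is updated as before. Let $C(x,b)$ be the expected cost of path $b$ under belief $x$. Then \eqref{belief}, \eqref{opt}, IRM and the equilibrium condition \eqref{IC} carry over unchanged. The three-path network of \cite{LCD} is a special case.

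\subsection{Incentive Compatibility in Steady State}

For $n\ge3$, replacing recommendation $a$ by $b$ no longer gives a constant policy. It is not even clear that the platform can imitate this deviation, since $\popt$ needs reports from path $a$ and nobody travels there. The remedy is to simulate the missing reports. Manufacturing observations by private randomisation is an old device, familiar from the comparison of experiments \cite{Blackwell}.

\begin{theorem}\label{multi}
Theorem~\ref{main} holds for any number of independent paths.
\end{theorem}

\begin{proof}
Fix $a\ne b$ and an initial belief $x$. Let $\phi(a)=b$ and $\phi(i)=i$ for $i\ne a$. Write $A=(Z_t(a))_{t\ge1}$, and let $W$ collect the cost sequences of all other paths. The choices of $\popt$ are functions of the costs, say $a_t=f_t(A,W)$.

Define a policy $\sigma$ as follows. The platform privately draws a sequence $\tilde A$ with the law of $A$, independently of the roads. It runs $\popt$ as if path $a$ had costs $\tilde A$, obtaining $\tilde a_t=f_t(\tilde A,W)$, and sends user $t$ along $\phi(\tilde a_t)$. This is feasible. If $\tilde a_t\ne a$, the user supplies the report that $\popt$ needs. If $\tilde a_t=a$, the platform ignores her report and uses $\tilde A_t$.

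Since $\phi$ never takes the value $a$, the cost of path $\phi(i)$ can always be read from $W$. Hence $Z_t(\phi(\tilde a_t))$ is the same function of $(\tilde A,W)$ as $Z_t(\phi(a_t))$ is of $(A,W)$. By independence these two pairs have the same law, so
\[
V(x,\sigma)=\sum_{t\ge1}\beta^{t-1}E_x\big[Z_t(\phi(a_t))\big].
\]
Put $g(y)=\mathbf 1\{y\in\X_a\}\big(C(y,a)-C(y,b)\big)$. Then \eqref{opt} and \eqref{belief} give, for the beliefs $x_t$ under $\popt$,
\begin{equation}\label{key}
G(x):=\sum_{t\ge1}\beta^{t-1}E_x[g(x_t)]\le0\quad\text{for every }x.
\end{equation}
Integrating against $\mu$ yields $(1-\beta)^{-1}\int g\,\dif\mu\le0$, which is \eqref{IC}. As before, users who follow carry out $\popt$.
\end{proof}

\subsection{Incentive Compatibility without a Steady State}

The equilibrium notion of \cite{LCD} takes the existence of $\mu$ as given. Inequality \eqref{key} does not involve $\mu$, and so it also applies to a system started from an arbitrary belief. Suppose a user regards her arrival time as independent of the roads and equal to $t$ with probability $w_t$. Her expected saving from the plan ``take $b$ when told $a$'', evaluated before she hears the recommendation, is
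\[
\Delta=\sum_{t\ge1}w_tE[g(x_t)].
\]
Following is a best response exactly when $\Delta\le0$ for all $a\ne b$.

\begin{proposition}\label{arrival}
For every initial belief and all $a\ne b$:
\begin{enumerate}
\item if $w_{t+1}\ge\beta w_t$ for all $t$, then $\Delta\le0$;
\item if $w$ is uniform on $T$ consecutive times, then $\Delta\le\beta c/((1-\beta)T)$.
\end{enumerate}
\end{proposition}

The Appendix derives this from \eqref{key} by summation by parts.

\section{Conclusion}\label{conclusion}

Users follow the optimal platform under information restriction because the platform could reproduce the expected cost of any deviation open to them. In steady state, a deviation that helped one user would help all users equally, and the platform's policy would not have been optimal. With two paths the platform reproduces the deviation by a constant policy, and with more paths by simulating the path that is avoided.

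\appendix[Proof of Proposition~\ref{arrival}]

Let $R_t=E[G(x_t)]$. By \eqref{key} and $|g|\le c$, we have $-c/(1-\beta)\le R_t\le0$. The Markov property gives $R_t=\sum_{k\ge0}\beta^kE[g(x_{t+k})]$, and hence $E[g(x_t)]=R_t-\beta R_{t+1}$. With $w_0=0$, it follows that
\[
\Delta=\sum_{t\ge1}(w_t-\beta w_{t-1})R_t,
\]
all series being absolutely convergent. In case 1) every coefficient is nonnegative, so $\Delta\le0$. In case 2) exactly one coefficient is negative, and it equals $-\beta/T$. Its term is at most $\beta c/((1-\beta)T)$, and all other terms are nonpositive. \qed

\end{document}
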